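# On the Limits of Shapley Fairness in Parametric Bayesian Learning Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a parametric Bayesian learning game, a coalition is worth the KL divergence of its posterior from the prior. Agussurja, Xu, and Low (2022) showed that two players, each able to identify the true parameter alone, can be given asymptotically equal Shapley values by adjusting how much data each supplies. They proposed admitting more players and relaxing the identification requirement. We show that these two extensions are incompatible in general, and we determine by exactly how much. For $n$ players with analytic likelihoods, the minimax asymptotic ratio of the largest to the smallest Shapley value is

$$R_n=\max_{1\le a<n}\ \frac{a}{n-a}\left[\binom na-1\right].$$

This sequence begins $1,4,9,16,28,50$ and grows like the central binomial coefficient. The lower bound holds even for schedules that know the true parameter and all future data. It uses a one-dimensional model in which all players have the same positive Fisher information and jointly identify the parameter. An online framework comes arbitrarily close to the bound in every analytic model.

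## 1. Introduction

Organizations that pool their data need some way to measure what each has contributed. A common choice is the Shapley value (Shapley, 1953) of a game in which a coalition is worth what can be learned from its data (Ghorbani & Zou, 2019). When data arrive over time, a coordinator can also influence these values by asking some members for more data than others. This raises a question: *Can the contributions always be equalized by choosing how much data each player supplies?*

The following scenario suggests a difficulty. Two clinics screen for a disease with the same test and see only negative results. Either the disease is absent or the test does not work. A laboratory then runs the test on a specimen known to be positive. One successful run removes the second explanation, and so raises the value of all the clinics' data. The laboratory's contribution now grows with the clinics' sample sizes, and it cannot be asked for less than one run.

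Agussurja et al. (2022) studied the question with the posterior-prior KL divergence as the characteristic function. They assumed that every player can distinguish the true parameter on its own. They found that differences in Shapley value are then governed by the Fisher information, and they derived an asymptotically fair framework for two players. Their concluding section singles out two directions: allowing any number of players, and relaxing distinguishability.

Related work uses Bayesian valuations to design fair, private, or truthful rewards (Sim et al., 2020; 2023; 2026), or analyzes the Shapley value as the number of datasets grows (Tamine et al., 2026). The impossibility results of Clinton et al. (2024) and Burnat & Davidson (2026) arise from strategic behavior. Here all players are honest and supply whatever is requested. We know of no earlier impossibility result for this scheduling problem.

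Our first contribution is a lower bound. With three players and no individual distinguishability, there are models in which every large allocation of data leaves one Shapley value almost four times another, or more. With $n$ players the factor is $R_n$, which is exponential in $n$. Our second contribution is to show that $R_n$ is exact: an online framework meets any larger target in every analytic model. As the third contribution, we locate the obstruction. It occurs only on a null set of true parameters, but in our example it persists throughout a statistical neighborhood of the bad parameter.

Two classical ideas enter the construction. The first comes from singular learning theory (Watanabe, 2009): degenerate points of a model lower the coefficient of $\log m$ found in regular models (Clarke & Barron, 1990), and a weight that vanishes at those points can restore it. The second is that veto players receive large Shapley values, as in the Security Council and glove games (Shapley & Shubik, 1954; 1969). What is new is that a learning model can impose such a game on all allocations at once, and that no analytic model can impose anything worse.

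## 2. Parametric Bayesian Learning Game without Distinguishability

Let $N=\{1,\dots,n\}$ with $n\ge2$. Player $i$ has a family of distributions $\{F_{i,\theta}\}_{\theta\in\Theta}$ and an infinite stream of i.i.d. data points from $F_{i,\theta^*}$. The players share a prior $\Pi$.

Agussurja et al. (2022) assume smooth likelihoods (**A1**), independent players (**A2**), a uniformly consistent test of $\theta^*$ for each player (**A3**), and a regular prior (**A4**). We drop **A3** and use the following assumptions. *Analytic* means real analytic on a neighborhood of $\Theta$.

(**B1**) $\Theta\subset\mathbb R^k$ is a compact box with $\theta^*$ in its interior, and $\Pi$ has a positive continuous density on $\Theta$.

(**B2**) The players' streams are independent given the parameter.

(**B3**) Each map $\theta\mapsto F_{i,\theta}$ is nonconstant and is of one of two types:

- a family on a finite sample space with analytic probabilities;
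- a minimal exponential family whose natural parameter is analytic in $\theta$ and lies in the interior of the natural parameter space.

A model satisfying **B1** to **B3** is called an *analytic model*. Examples include latent class models and Gaussian observations with any nonconstant analytic mean.

An *allocation* is a vector $\mathbf m=(m_1,\dots,m_n)$ of positive integers. We write $m_S=\sum_{i\in S}m_i$ and call $M=m_N$ its *size*. Let $\Pi_S^{\mathbf m}$ be the posterior given the first $m_i$ data points of each $i\in S$. The characteristic function is

$$V^{\mathbf m}(S)=\mathrm{KL}(\Pi_S^{\mathbf m}\,\|\,\Pi).$$

A *schedule* is a sequence of allocations that adds one data point at a time. It is *online* if each choice depends only on the known families, the prior, and the data already collected.

The value of player $i$ in a game $v$ is

$$\phi(i;v)=\sum_{S\subseteq N\setminus\{i\}}w_{|S|}\,[v(S\cup\{i\})-v(S)].$$

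Here $w_s=s!(n-1-s)!/n!$ for the Shapley value and $w_s=2^{1-n}$ for the Banzhaf value. All our results hold for both. The *imbalance* of a game is

$$\rho(v)=\frac{\max_i\phi(i;v)}{\min_i\phi(i;v)},$$

with $\rho(v)=\infty$ if the denominator is not positive. Since the values diverge as data accumulate, asking for imbalance near $1$ is weaker than asking for vanishing differences, as Agussurja et al. do.

## 3. Lower Bound Results

We first describe the game that produces $R_n$, then a model that forces this game, and finally the consequence for the players' values. The ideas are explained here, and complete proofs appear in Appendix A.

Fix $1\le a<n$ and put $p=n-a$. Split $N$ into *key players* $P=\{1,\dots,p\}$ and *ordinary players* $A=N\setminus P$. In the *veto game*, a coalition is worth $1$ if it contains all key players and at least one ordinary player, and $0$ otherwise. The ratio of a key player's value to an ordinary player's value is

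$$R_{n,a}=\frac1{w_p}\sum_{l=1}^a\binom al w_{p+l-1}.$$

We define $R_n=\max_aR_{n,a}$. For the Shapley value, $aw_p=1/\binom na$, so efficiency gives

$$R_{n,a}=\frac ap\left[\binom na-1\right]=\Big(1+\frac1p\Big)\binom n{a-1}-\frac ap .$$

Hence $R_n\sim\binom n{\lfloor n/2\rfloor}$. For the Banzhaf value, $R_{n,a}=2^a-1$.

| $n$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|
| $R_n$, Shapley | 1 | 4 | 9 | 16 | 28 | 50 | 275/3 | 166 |
| $R_n$, Banzhaf | 1 | 3 | 7 | 15 | 31 | 63 | 127 | 255 |

We now construct the model. Let $\Theta=[-\frac12,p+\frac12]$ with the uniform prior, and let $\theta^*=0$. For an integer $d\ge2$ and $j\in P$, define

$$g(\theta)=\kappa\,\theta\prod_{l=1}^p(\theta-l)^d,\qquad
h_j(\theta)=\frac{(\theta-j)^{4d}}{(\theta-j)^{4d}+\prod_{l\in\{0,\dots,p\}\setminus\{j\}}(\theta-l)^{4d}},$$

where $\kappa>0$ is small enough that $|g|\le\frac14$ on $\Theta$.

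Each data point of each player contains one toss of a *main coin* with heads probability $\frac12+g(\theta)$. A data point of key player $j$ also contains an independent toss of a *control coin*. Its heads probability is

$$h_j(\theta)\ \text{ in Model I},\qquad \tfrac14+\tfrac12h_j(\theta)\ \text{ in Model II}.$$

Both models are analytic and satisfy **A1**, **A2**, and **A4**. In Model II, all probabilities are bounded away from zero. The control coins have zero score at $\theta^*$, so every player has Fisher information $4g'(0)^2>0$.

The main coin cannot tell $\theta^*$ from the *aliases* $1,\dots,p$. Control coin $j$ separates $\theta^*$ from alias $j$ and from no other alias. The joint distribution of the players' data therefore identifies $\theta^*$. By compactness, comparing empirical frequencies with their values at $\theta^*$ gives the grand coalition a uniformly consistent test.

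The function $g$ is much flatter at an alias than at $\theta^*$. After $m$ tosses, the interval that fits the data has length about $m^{-1/2}$ at $\theta^*$, but about $m^{-1/(2d)}$ at an alias. For large $d$, a coalition therefore gains little information until all aliases are excluded. This suggests the approximation

$$u^{\mathbf m}(S)=\begin{cases}\frac12\max_{i\in S}\log m_i&\text{if }S\supseteq P,\\ 0&\text{otherwise.}\end{cases}$$

To state it precisely, let $\mathbf m(M)$ be random allocations of size $M$, which may depend on $\theta^*$ and on the entire streams. Call them *consistent* if, for every neighborhood $U$ of $\theta^*$, the mass $\Pi_N^{\mathbf m(M)}(U)$ tends to $1$ in probability.

**Lemma 1.** *Consider the inequality*

$$\max_{S\subseteq N}|V^{\mathbf m}(S)-u^{\mathbf m}(S)|\le d^{-1}\log M.\tag{1}$$

*(i) In Model I, almost surely, (1) holds for all allocations of sufficiently large size.*

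*(ii) In Model II, (1) holds with probability tending to $1$ along any consistent allocations.*

The game $u^{\mathbf m}$ is a nonnegative combination of games of two kinds. In the first kind, the ordinary player with the least data is a null player. The second kind is the veto game. No choice of sample sizes can therefore improve on the veto game, which gives our main result.

**Theorem 1.** *Let $\varepsilon>0$, let $a$ attain the maximum defining $R_n$, and let $d$ be sufficiently large in terms of $n$ and $\varepsilon$.*

*(i) In Model I, almost surely, there is an $M_0$ such that every allocation of size at least $M_0$ satisfies*

$$\rho(V^{\mathbf m})\ge R_n-\varepsilon .$$

*(ii) In Model II, this inequality holds with probability tending to $1$ along any consistent allocations.*

*If $n\ge3$, then in the same two senses the largest and smallest values differ by at least $c\log M$, for a constant $c>0$.*

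We make four remarks.

(a) Part (i) covers all allocations simultaneously, so neither adaptivity, foresight, nor optional stopping helps. For three players, the relative difference $|\phi_i-\phi_j|/(\phi_i+\phi_j)$ of some pair of Shapley values stays above any prescribed number below $0.6$. The experiments of Agussurja et al. use $0.1$ as the threshold for fairness.

(b) Part (ii) shows that the obstruction does not depend on outcomes of probability zero. In Model II, a schedule cannot both be fair and learn the parameter.

(c) Rates chosen from the true Fisher information are equal in these models. At any fixed positive rates, the ordinary players have bounded values in $u^{\mathbf m}$. By Lemma 1(i), the imbalance in Model I can then be made arbitrarily large by increasing $d$, even for two players.

(d) Reweighting coalitions does not restore fairness. The proof applies to any positive weights with $\sum_s\binom{n-1}sw_s=1$, and for such weights $R_{n,n-1}>n-1$ whenever $n\ge3$.

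## 4. A Minimax-Optimal Online Collaborative Learning Framework

We now show that Theorem 1 cannot be improved. By remark (c), fixed rates do not suffice, so we let the sample sizes grow as different powers of a common variable. Each vector of exponents has its own limiting game.

**Lemma 2.** *In an analytic model, there are monotone games $\Lambda_\alpha$, indexed by $\alpha\in(0,\infty)^n$, with the following properties.*

*(i) $\Lambda_\alpha(S)$ depends only on $(\alpha_i)_{i\in S}$. It is continuous and homogeneous of degree one in $\alpha$, and it is positive for $S\ne\emptyset$.*

*(ii) Along any deterministic sequence of allocations with $\log m_i=(\alpha_i+o(1))\tau$ for all $i$ and $\tau\to\infty$, almost surely $V^{\mathbf m}/\tau\to\Lambda_\alpha$. If the grand coalition identifies $\theta^*$, its posterior concentrates at $\theta^*$ almost surely.*

A fixed-point argument gives exponents at which every player either has the smallest value or has an exponent close to zero. Players of the second kind are worth almost nothing by themselves. The next inequality bounds what they can receive.

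**Lemma 3.** *Let $v$ be a monotone game that vanishes on all subsets of $P=N\setminus A$, where $1\le|A|=a<n$. Then, for every $j\in P$,*

$$\phi(j;v)\le R_{n,a}\cdot\frac1a\sum_{i\in A}\phi(i;v).$$

The veto game attains equality. Combining the inequality with the fixed point gives good exponents.

**Lemma 4.** *In an analytic model, for every $\rho_0>R_n$, there is a vector $\alpha$ of positive integers with $\rho(\Lambda_\alpha)<\rho_0$.*

These exponents depend on the unknown $\theta^*$. The framework finds suitable ones by enumeration, in the manner of Gold (1967).

For each positive integer vector $\alpha$, fix a deterministic schedule $\Gamma_\alpha$ that passes through $(t^{\alpha_1},\dots,t^{\alpha_n})$ for $t=1,2,\dots$. Fix also a list in which every such vector appears infinitely often. Given a target $\rho_0$, start with one data point per player and proceed in phases. In phase $s$, let $\alpha$ be entry $s$ of the list and do the following:

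1. Take the least integer $t\ge s$ with $t^{\alpha_i}>m_i$ for all $i$. Collect data until $m_i=t^{\alpha_i}$ for all $i$.
2. Compute $\rho(V^{\mathbf m})$. If it exceeds $\rho_0$, begin the next phase.
3. Otherwise, collect the next data point prescribed by $\Gamma_\alpha$ and return to step 2.

**Theorem 2.** *In every analytic model and for every $\rho_0>R_n$, this online schedule almost surely satisfies $\rho(V^{\mathbf m})\le\rho_0$ at all but finitely many steps. If the grand coalition identifies $\theta^*$, its posterior concentrates at $\theta^*$ almost surely.*

Together, Theorems 1 and 2 give the exact minimax value.

**Corollary 1.** *The infimum of the targets that can eventually be maintained, almost surely and in every analytic model, is $R_n$. It is the same for online schedules as for schedules that know $\theta^*$ and all future data.*

Since $R_2=1$, two players can be balanced to any relative accuracy without distinguishability. The obstruction begins at three players. Our last result describes where in the parameter space it occurs.

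**Proposition 1.** *(i) Fix the families and prior of an analytic model. For almost every $\theta^*$, Theorem 2 holds with every $\rho_0>1$.*

*(ii) In the setting of Theorem 1(i), let the data instead be generated at parameters $\theta_M=O(M^{-1/2})$. With probability tending to $1$, every allocation of size $M$ still has imbalance at least $R_n-\varepsilon$.*

Thus a guarantee better than $R_n$ cannot hold uniformly in the true parameter, even after a null set is removed.

## 5. Conclusion and Future Work

The fairness guarantee of Agussurja et al. (2022) cannot in general be extended to three or more players when only the grand coalition is required to distinguish the true parameter. For analytic models, the exact worst-case imbalance is $R_n$. The cause is a player whose data exclude an alternative explanation of everyone else's data. Fisher information, being local, does not detect this contribution.

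Our framework serves to show that the bound is tight. It computes the divergences of all coalitions, and we give no bound on the time it takes to settle. An efficient framework with the same guarantee remains to be found. It is also open whether $R_n$ is still the answer for smooth models that are not analytic, where the games $\Lambda_\alpha$ need not exist.

## A. Proofs of Theoretical Results

We write $L=\log M$ and usually omit the superscript $\mathbf m$. The positive constants $c,C$ are deterministic, may depend on the model and on $\theta^*$, and may change from line to line. Terms $O(\cdot)$ and $o(\cdot)$ may also depend on the realized streams, but they are uniform over the allocations under discussion.

We begin with two claims used in both bounds. For a single stream, let $\mathcal L^t(\theta)$ be the likelihood ratio of $\theta$ to $\theta^*$ for the first $t$ points. Let $W(t)$ be the sum of their centered sufficient statistics, which in the finite case is the vector of centered counts. Put $Q(t)=\|W(t)\|^2/t$.

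**Claim 1.** *For each family in **B3**, there is an analytic function $K$ that is nonnegative on $\Theta$ and vanishes exactly where $F_\theta=F_{\theta^*}$. For every $t\ge1$ and every sample possible under $\theta^*$, it satisfies*

$$\log\mathcal L^t\le CQ(t)-ctK\ \text{ on }\Theta,\qquad
\log\mathcal L^t\ge-CQ(t)-C\ \text{ on }\{tK\le\tfrac14\}.$$

*Proof.* For an exponential family with natural parameter $\psi$, put $\Delta=\psi(\theta)-\psi(\theta^*)$ and $K=\|\Delta\|^2$. Then

$$\log\mathcal L^t=\langle W(t),\Delta\rangle-t\,\mathrm{KL}(F_{\theta^*}\|F_\theta).$$

The Hessian of the log-partition function is continuous and positive definite on the compact convex hull of $\psi(\Theta)$. So the divergence lies between $cK$ and $CK$. Both bounds follow from $|\langle W(t),\Delta\rangle|\le\sqrt{Q(t)\,tK}$.

For a finite family with probabilities $f_x(\theta)$, write $f_x^*=f_x(\theta^*)$ and $X=\{x:f^*_x>0\}$. For $x\in X$, put $z_x=f_x/f_x^*-1$ and $y_x=\sqrt{1+z_x}-1$. Define

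$$b=\sum_{x\notin X}f_x=-\sum_{x\in X}f_x^*z_x,\qquad K=b+\|z\|^2.$$

The count of $x$ is $tf_x^*+W_x(t)\in[0,t]$. Since $\log(1+z_x)\le2y_x=z_x-y_x^2$,

$$\log\mathcal L^t\le2\langle W(t),y\rangle-tb-t\sum_{x\in X}f_x^*y_x^2 .$$

The $z_x$ are bounded, so $|y_x|\ge c|z_x|$, and the upper bound follows.

If $tK\le\frac14$, then $|z_x|\le\frac12$ and $\log(1+z_x)\ge z_x-z_x^2$. Hence $\log\mathcal L^t\ge\langle W(t),z\rangle-tK$, which gives the lower bound. ∎

Let $K_i$ be the function of Claim 1 for player $i$. For a coalition $S$, let $\mathcal L_S$ be its likelihood ratio, and put

$$\mathcal K_S=\sum_{i\in S}m_iK_i,\qquad Z_S=\int\mathcal L_S\,d\Pi .$$

**Claim 2.** *Almost surely, for all coalitions and allocations, and all Borel sets $B$ with $\Pi(B)>0$,*

$$\log\mathcal L_S\le O(\log L)-c\,\mathcal K_S,\tag{2}$$

$$\max\{V(S),-\log Z_S\}\le-\log\Pi(\mathcal K_S\le\tfrac14)+O(\log L),\tag{3}$$

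$$V(S)\ge\Pi_S(B)\log\frac1{\Pi(B)}-\log2.\tag{4}$$

*Proof.* By the law of the iterated logarithm, each stream almost surely has $\max_{t\le M}Q(t)=O(\log L)$. Claim 1 then gives (2). It also gives $\log\mathcal L_S\ge-O(\log L)$ on $\{\mathcal K_S\le\frac14\}$, and integrating proves (3) for $-\log Z_S$. The bound for $V(S)$ follows from (2) and

$$V(S)=\int\log\mathcal L_S\,d\Pi_S-\log Z_S .$$

For (4), apply the data-processing inequality to the indicator of $B$ and bound the binary entropy by $\log2$. ∎

### Lemma 1

We treat a key player's two coins as separate streams and let $K_j$ be the sum of their functions. The proof of Claim 2 is unchanged. The main coin has $K=8g^2$. In both models, control coin $j$ has $c(1-h_j)^2\le K\le C(1-h_j)$.

Let $J_l=[l-\frac12,l+\frac12]$. Up to constant factors, $|g|$ equals $|\theta|$ on $J_0$ and $|\theta-l|^d$ on $J_l$ for $l\ge1$. The denominator of $h_j$ has no real zero, so on $\Theta$,

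$$h_j\le C|\theta-j|^{4d},\qquad 1-h_j\le C|\theta-l|^{4d}\quad\text{for }l\in\{0,\dots,p\}\setminus\{j\}.\tag{5}$$

**Upper bounds.** For nonempty $S$ we have $\mathcal K_S\le Cm_S\theta^2$. So (3) gives

$$\max\{V(S),-\log Z_S\}\le\tfrac12\log m_S+O(\log L).\tag{6}$$

If $S$ omits a key player $j$, then also $\mathcal K_S\le CM|\theta-j|^{2d}$, and (3) gives $V(S)\le L/(2d)+O(\log L)$.

Call $S$ *large* if $S\supseteq P$ and $m_S>M^{1/d}$. If $S$ is not large, both $V(S)$ and $u(S)$ lie in $[0,L/(2d)+O(\log L)]$, which suffices for (1).

**Reduction for large coalitions.** For large $S$, define

$$B_0^S=\{|\theta|\le Lm_S^{-1/2}\},\qquad B_j^S=\{|\theta-j|\le Lm_S^{-1/(2d)}\}\quad(j\in P).$$

Their radii are at most $LM^{-1/(2d^2)}=o(1)$. Outside their union, $\mathcal K_S\ge8m_Sg^2\ge cL^2$. By (2) and (6),

$$\Pi_S(B_0^S\cup\dots\cup B_p^S)=1-o(1).\tag{7}$$

It is enough to prove that $\Pi_S(B_j^S)\to0$ for each $j\in P$, in the sense appropriate to each model. Indeed, (4) with $B=B_0^S$ and (6) then give

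$$V(S)=\tfrac12\log m_S+o(L)=u(S)+o(L).$$

Write $\mathcal L_S=G_S\prod_{l\in P}H_l$, where $G_S$ is the likelihood ratio of the $m_S$ main tosses and $H_l$ is that of control coin $l$.

**Model I.** Almost surely every control toss is heads. Since $m_j\ge1$, (5) gives

$$H_j=h_j^{m_j}\le h_j\le CL^{4d}m_S^{-2}\quad\text{on }B_j^S.$$

The other control factors are at most $1$, and $G_S\le L^{O(1)}$ by the proof of (2). By (6), $\Pi_S(B_j^S)\le L^{O(1)}m_S^{-3/2}$. This tends to zero uniformly because $m_S>M^{1/d}$, which proves (i).

**Model II.** Fix $j\in P$. If $m_j>L^2$, then control coin $j$ alone gives $\mathcal K_S\ge cL^2$ on $B_j^S$. In that case $\Pi_S(B_j^S)=o(1)$ by (2) and (6). Assume from now on that $m_j\le L^2$.

The log-likelihood ratio of one toss of control coin $l$ is $C$-Lipschitz in $\theta$, and its absolute value is at most $C(1-h_l)$. This has two consequences:

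- On $B_r^S$ with $r\ne l$, we have $|\log H_l|\le CL^{4d}/m_S=o(1)$, by (5) and $m_l\le m_S$.
- On $B_j^S$, we have $|\log H_j-\log H_j(j)|\le CL^3M^{-1/(2d^2)}=o(1)$.

Let $Y_i(t)$ be the number of heads in player $i$'s first $t$ main tosses, minus $t/2$. Put $Q_S=(\sum_{i\in S}Y_i(m_i))^2/m_S$. Claim 1 is deterministic, so it applies to the pooled main tosses. Integrating its bounds shows that, up to a factor $Ce^{CQ_S}$ in either direction, the integral of $G_S$ is $m_S^{-1/2}$ over $B_0^S$ and $m_S^{-1/(2d)}$ over $B_j^S$.

With $\gamma=\frac12-\frac1{2d}>0$, the odds $\omega_S=\Pi_S(B_j^S)/\Pi_S(B_0^S)$ therefore satisfy

$$|\log\omega_S-\log H_j(j)-\gamma\log m_S|\le C+CQ_S .$$

The grand coalition is also large, and $H_j(j)$ is the same for both coalitions. Hence

$$\omega_S\le\omega_N\exp\{C+C(Q_S+Q_N)-\gamma\log(M/m_S)\}.\tag{8}$$

Consistency and (7) give $\omega_N\to0$ in probability. It remains to bound the exponent in (8) from above in probability, for allocations that may depend on the data.

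The maximal inequality of Hoeffding (1963) states that $\Pr[\max_{s\le t}Y_i(s)^2>xt]\le2e^{-2x}$. Apply it to every player with $t=M2^{-r}$ and $x=y+\log(r+1)$, for all integers $r\ge0$. With probability at least $1-4ne^{-2y}$, none of these events occurs. In that case, taking $r=\lfloor\log_2(M/m_S)\rfloor$,

$$Q_S\le2n^2\big(y+\log(r+1)\big),\qquad Q_N\le n^2y,\qquad\log(M/m_S)\ge r\log2 .$$

The exponent in (8) is then bounded by a constant that depends only on $y$ and the model. Since $y>0$ is arbitrary, $\Pi_S(B_j^S)\le\omega_S\to0$ in probability. This proves (ii). ∎

### Theorem 1

Let $i\in A$ have the least $m_i$ among the ordinary players. For $s\ge0$, put $D_s=\{l:\log m_l>s\}$. Let $u_s(S)=1$ if $S\supseteq P$ and $S\cap D_s\ne\emptyset$, and let $u_s(S)=0$ otherwise. These games are monotone, and

$$u=\frac12\int_0^\infty u_s\,ds .$$

If $i\notin D_s$ or $D_s\cap P\ne\emptyset$, then $i$ is a null player in $u_s$. Otherwise $D_s=A$ by the choice of $i$, and $u_s$ is the veto game. In every case $\phi(1;u_s)\ge R_n\phi(i;u_s)$. Integrating gives $\phi(1;u)\ge R_n\phi(i;u)$.

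Put $x=\phi(1;u)/L$. Since $u(N\setminus\{1\})=0$ and $u(N)\ge\frac12(L-\log n)$, we have $x\ge w_{n-1}/3$ for large $M$. The weights in $\phi$ sum to one, so (1) implies

$$\phi(1;V)\ge(x-2/d)L,\qquad\phi(i;V)\le(x/R_n+2/d)L .$$

As $d\to\infty$, the ratio of these bounds tends to $R_n$ uniformly over $x\ge w_{n-1}/3$. If $n\ge3$, then $R_n>1$ and their difference is at least $cL$ for large $d$. Lemma 1 completes the proof. ∎

### Lemma 2

We use a standard consequence of resolution of singularities (Watanabe, 2009, §7.1; Lin et al., 2014, §3). Let $f$ be analytic and not identically zero on a compact box, with a zero in its interior. Then there are $C,\lambda>0$ and an integer $\nu\ge1$ such that

$$\operatorname{vol}\{|f|\le s\}\sim Cs^\lambda(\log(1/s))^{\nu-1}\qquad(s\downarrow0).\tag{9}$$

**(i)** Define

$$E_S(\alpha,\tau)=\{\theta\in\Theta:K_i(\theta)\le e^{-\alpha_i\tau}\text{ for all }i\in S\},\qquad
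\Lambda_\alpha(S)=\lim_{\tau\to\infty}\frac{-\log\Pi(E_S(\alpha,\tau))}\tau .$$

We check that the limit exists for $S\ne\emptyset$. If $\alpha$ is rational, choose $q>0$ so that every $q/\alpha_i$ is an integer, and put $f=\sum_{i\in S}K_i^{q/\alpha_i}$. Then

$$\{f\le e^{-q\tau}\}\subseteq E_S(\alpha,\tau)\subseteq\{f\le ne^{-q\tau}\}.$$

The function $f$ vanishes at $\theta^*$ and, by **B3**, is not identically zero. By (9) and **B1**, the limit exists and lies in $(0,\infty)$.

For general $\alpha$ and $0<\eta<1$, choose a rational $\beta$ with $(1-\eta)\beta\le\alpha\le(1+\eta)\beta$. Then

$$E_S(\beta,(1+\eta)\tau)\subseteq E_S(\alpha,\tau)\subseteq E_S(\beta,(1-\eta)\tau).$$

So the lower and upper limits both lie in $[(1-\eta)\Lambda_\beta(S),(1+\eta)\Lambda_\beta(S)]$. Letting $\eta\to0$ proves existence and positivity. The same inclusions with real $\beta$ prove continuity. Monotonicity in $S$, homogeneity, and dependence only on $(\alpha_i)_{i\in S}$ follow from the definition.

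**(ii)** Here $L=O(\tau)$. Fix $0<\eta<1$. For large $\tau$ we have $\mathcal K_S\le\frac14$ on $E_S(\alpha,(1+\eta)\tau)$. By (3),

$$\max\{V(S),-\log Z_S\}\le(1+\eta)\Lambda_\alpha(S)\tau+o(\tau).$$

Outside $B=E_S(\alpha,(1-\eta)\tau)$, we have $\mathcal K_S\ge\exp(\eta\tau\min_i\alpha_i/2)$ for large $\tau$. Thus (2) gives $\Pi_S(B)\to1$, and (4) gives

$$V(S)\ge(1-\eta)\Lambda_\alpha(S)\tau-o(\tau).$$

Letting $\eta\to0$ proves convergence. If the grand coalition identifies $\theta^*$, the compact sets $E_N(\alpha,(1-\eta)\tau)$ decrease to $\{\theta^*\}$, so its posterior concentrates there. ∎

### Lemma 3

Fix $T\subseteq P$ with $j\in T$, and let $s=|T|$. Let $b_l$ be the average of $v(T\cup B)$ over the sets $B\subseteq A$ of size $l$. Then $0=b_0\le b_1\le\dots\le b_a$. For $1\le l\le a$, put $c_l=\binom alw_{s+l-1}$.

Since $v\ge0$, the terms of $\phi(j;v)$ with $(S\cup\{j\})\cap P=T$ sum to at most

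$$\sum_{l=1}^ac_lb_l=\sum_{l=1}^a(b_l-b_{l-1})\sum_{h=l}^ac_h .\tag{10}$$

The terms of $\sum_{i\in A}\phi(i;v)$ with $S\cap P=T$ sum to exactly

$$\sum_{l=1}^al\,c_l\,(b_l-b_{l-1}).\tag{11}$$

Let $\bar c_l=\binom alw_{p+l-1}$. For the Shapley value and $1\le h<a$,

$$\frac{c_{h+1}}{c_h}=\frac{a-h}{h+1}\cdot\frac{s+h}{n-s-h}\le\frac{p+h}{h+1}=\frac{\bar c_{h+1}}{\bar c_h}.$$

For the Banzhaf value, both ratios equal $(a-h)/(h+1)$. In either case $\bar c_{h+1}/\bar c_h$ is nonincreasing in $h$. Hence $c_{l+t}/c_l\le\bar c_{1+t}/\bar c_1$ for $0\le t\le a-l$, and

$$\sum_{h=l}^ac_h\le c_l\,\frac{\bar c_1+\dots+\bar c_a}{\bar c_1}=\frac{R_{n,a}}a\,c_l .$$

So (10) is at most $R_{n,a}/a$ times (11). Now sum over all $T\ni j$. This accounts for all of $\phi(j;v)$, and the omitted terms of $\sum_{i\in A}\phi(i;v)$ are nonnegative. ∎

### Lemma 4

For $0<\eta<1/n$, let $\Sigma_\eta=\{\alpha:\alpha_i\ge\eta\text{ for all }i,\ \sum_i\alpha_i=1\}$. Write $\Phi(\alpha)=(\phi(i;\Lambda_\alpha))_{i\in N}$, which is continuous by Lemma 2.

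We use the standard argument for variational inequalities (Hartman & Stampacchia, 1966). By Brouwer's theorem, the map sending $\alpha$ to the Euclidean projection of $\alpha-\Phi(\alpha)$ onto $\Sigma_\eta$ has a fixed point $\alpha$. This point satisfies

$$\langle\Phi(\alpha),\beta-\alpha\rangle\ge0\quad\text{for all }\beta\in\Sigma_\eta .$$

Let $A=\{i:\alpha_i>\eta\}$ and $P=N\setminus A$. Moving a little mass from $i\in A$ to any other coordinate shows that $\Phi_i(\alpha)=\mu:=\min_l\Phi_l(\alpha)$ for every $i\in A$.

Some player has $\alpha_i\ge1/n$ and so belongs to $A$. Keeping only its contribution to the empty coalition gives

$$\mu\ge\mu_0:=\frac{w_0}n\min_l\Lambda_{(1,\dots,1)}(\{l\})>0.\tag{12}$$

If $P=\emptyset$, then $\rho(\Lambda_\alpha)=1$. Otherwise, put $v(S)=\max\{\Lambda_\alpha(S)-\Lambda_\alpha(P),0\}$. This game is monotone and vanishes on subsets of $P$. Moreover,

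$$0\le\Lambda_\alpha-v\le\Lambda_\alpha(P)=\eta\,\Lambda_{(1,\dots,1)}(P)\le C\eta .$$

The players' values in the two games therefore differ by at most $C\eta$. Lemma 3 gives $\Phi_j(\alpha)\le R_n(\mu+C\eta)+C\eta$ for $j\in P$. Thus

$$\rho(\Lambda_\alpha)\le R_n+C(R_n+1)\eta/\mu_0 .$$

Since $C$ and $\mu_0$ do not depend on $\eta$, this is less than $\rho_0$ for small $\eta$. By continuity we may replace $\alpha$ by a nearby rational vector, and by homogeneity we may clear denominators. ∎

### Theorem 2 and Corollary 1

Let $\alpha$ be given by Lemma 4. By Lemma 2(ii), the imbalance along $\Gamma_\alpha$ tends almost surely to $\rho(\Lambda_\alpha)<\rho_0$. So there is a finite random $t_0$ such that the imbalance is at most $\rho_0$ at every allocation of $\Gamma_\alpha$ from $(t_0^{\alpha_i})_i$ onward.

The game at an allocation depends only on the streams, and not on the order in which the data were collected. Hence a phase $s\ge t_0$ that uses $\alpha$ never ends. Since $\alpha$ appears infinitely often in the list, either such a phase is reached or an earlier phase never ends.

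In the final phase, the test in step 2 is passed at every step, which proves the bound. There are only countably many schedules $\Gamma_\alpha$, so Lemma 2(ii) holds for all of them simultaneously. This gives concentration of the posterior and proves Theorem 2.

For the corollary, Theorem 2 meets every target above $R_n$ online. Theorem 1(i) excludes every target below $R_n$ for arbitrary schedules. ∎

### Proposition 1

**(i)** Let $\psi_i:\Theta\to\mathbb R^D$ be player $i$'s probability vector or natural parameter, padded with zeros to a common dimension $D$. For almost every $\theta^*$, every probability that is not identically zero is positive at $\theta^*$. Then $K_i$ is comparable to $\|\psi_i(\theta)-\psi_i(\theta^*)\|_\infty^2$. Constant factors do not affect the limit defining $\Lambda_\alpha$, so we may replace $E_S(\alpha,\tau)$ by

$$U_S(\theta^*)=\{\theta:\|\psi_i(\theta)-\psi_i(\theta^*)\|_\infty\le e^{-\alpha_i\tau/2}\text{ for all }i\in S\}.$$

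For each $i$, partition $\mathbb R^D$ into grid cubes of side $e^{-\alpha_i\tau/2}$. An *$S$-cell* is the set of parameters for which each $\psi_i$, $i\in S$, lies in a specified cube. For $j\notin S$, three facts hold:

- $U_{S\cup\{j\}}(\theta^*)$ contains the $(S\cup\{j\})$-cell of $\theta^*$.
- $U_S(\theta^*)$ is covered by the at most $3^{nD}$ cells equal or adjacent to the $S$-cell of $\theta^*$.
- Each $S$-cell splits into at most $Ce^{D\alpha_j\tau/2}$ nonempty $(S\cup\{j\})$-cells, because $\psi_j$ is bounded.

Integrating over each $(S\cup\{j\})$-cell and summing therefore gives

$$\int\frac{\Pi(U_S(\theta^*))}{\Pi(U_{S\cup\{j\}}(\theta^*))}\,d\Pi(\theta^*)\le C\,3^{nD}e^{D\alpha_j\tau/2}.$$

By Markov's inequality and the Borel–Cantelli lemma, for almost every $\theta^*$ the integrand is at most $\tau^2e^{D\alpha_j\tau/2}$ for all large integers $\tau$. Hence

$$\Lambda_\alpha(S\cup\{j\})-\Lambda_\alpha(S)\le D\alpha_j/2 .$$

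Outside a single null set, this holds for all $S$, $j$, and rational $\alpha$, and then for all $\alpha$ by continuity.

In the proof of Lemma 4, a player $j\in P$ would now have value at most $D\eta/2$. For $\eta<2\mu_0/D$, this contradicts (12). Thus $P=\emptyset$ and $\rho(\Lambda_\alpha)=1$. Lemma 4, and hence Theorem 2, then holds for every $\rho_0>1$.

**(ii)** Consider the event that some allocation of size $M$ has imbalance below $R_n-\varepsilon$. It depends only on the first $M$ data points of each player. By Theorem 1(i), its probability under $\theta=0$ is some $\delta_M\to0$.

Under $\theta_M$, the probability that any control toss among these points is tails is $O(M\theta_M^{4d})=o(1)$, by (5). The likelihood ratio of the $nM$ main tosses has second moment $(1+4g(\theta_M)^2)^{nM}=O(1)$ under $\theta=0$. By the Cauchy–Schwarz inequality, the event has probability at most $o(1)+O(\sqrt{\delta_M})$ under $\theta_M$, which tends to zero. ∎
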